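# Self-sustained within-burst synchrony changes for two elliptic bursters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two identical, linearly coupled Bautin-type elliptic bursters can change from inphase to antiphase spiking in the middle of a burst. Al Azad and Ashwin found this in simulations with added noise, and explained it in a model whose two slow variables are constrained to be equal. We remove both the noise and the constraint. We assume that the coupling is weak and excitatory, that inphase spiking is stable at the start of a burst and loses stability before its end, and that two nondegeneracy conditions hold. For sufficiently small time scale ratio $\eta$, we prove that an open set of solutions changes synchrony in every burst.

Each change leaves a difference of order $\eta^{3/4}|\log\eta|^{-1/4}$ between the slow variables. This difference survives the quiescent phase and triggers the next change, after a delay of order $(\eta|\log\eta|)^{1/2}$ in slow time. An explicit parity rule decides whether the cells take turns to gain the half spike, or the same cell gains it in every burst.

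## 1. Introduction

An elliptic burster alternates between a quiescent phase, which ends by slow passage through a subcritical Andronov-Hopf bifurcation, and an active phase, which ends at a fold of limit cycles. Izhikevich [5] studied coupled bursters of this type in the Bautin normal form and found that their bursts synchronize much more readily than their spikes.

Al Azad and Ashwin [1] discovered that the spikes of such a pair can change from inphase to antiphase within one burst. They located the responsible bifurcation in a model with a single shared slow variable, and left the unconstrained system as an open problem. They added noise to their simulations to keep the cells from remaining in an unstable synchronized state. This difficulty is the usual bifurcation delay [2, 3]: a deviation that has contracted for a long time needs a long time to grow again.

A change from inphase to antiphase means that one of two identical cells gains half a spike on the other. In this article we ask what selects that cell when there is no noise, and how the selections in successive bursts are related. The system is the pair analysed in [1],

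$$
\dot z_j=\big(u_j+i\omega+N(|z_j|^2)\big)z_j+\kappa z_{3-j},\qquad \dot u_j=\eta\,(a-|z_j|^2),\qquad j=1,2, \tag{1.1}
$$

where $z_j\in\mathbb C$, $u_j\in\mathbb R$, $\kappa=\kappa_1+i\kappa_2$ and

$$
N(R)=\big(2+\tfrac i2\sigma r_m^2\big)R-\big(1+\tfrac i4\sigma\big)R^2 .
$$

The spiking frequency of a single cell has a turning point at amplitude $r_m$. The coupling is called excitatory if $\kappa_1>0$.

We treat weak excitatory coupling and small $\eta$, in the nondegenerate case where inphase spiking loses stability during the burst. We show that the selection is made by $u_1-u_2$, the variable that the constraint removes. Over a burst this difference contracts by a power of $\eta$, and not exponentially. The synchrony change then regenerates it, with a definite size and sign. Consequently (1.1) has an attracting set on which synchrony changes in every burst, with a delay that vanishes in slow time as $\eta\to0$ (Theorem 3.1).

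The bifurcation point is a *cusped node* in the sense of Kristiansen and Pedersen [6]. For coupled FitzHugh-Nagumo units they showed that a Weber equation counts the small oscillations near such a point, and they observed that the units may or may not alternate. Vo and Wang [10] extended this analysis and showed that the parity of the number of twists fixes the direction of the following jump. The Weber equation and the role of parity below are thus their ideas. Their main theorems describe one passage near the singularity. Our contribution is to compute the asymmetry that the escape creates, and to prove that it survives the rest of the bursting cycle and sustains the process. This requires control of a second loss of stability just before the fold, for which we use complex time, following Neishtadt [7].

Section 2 introduces coordinates and Section 3 states the result. Sections 4, 5 and 6 follow a solution through the synchrony change, the end of the burst and the quiescent phase. Section 7 discusses what remains open.

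## 2. The model for two Bautin bursters

### 2.1. Longitudinal and transverse coordinates

Write $k=2\kappa=k_1+ik_2=\epsilon b$, with $\epsilon>0$, $b=b_1+ib_2$ and $|b|=1$. Set

$$
R=|z_1z_2|,\qquad w=\rho+i\phi=\log(z_1/z_2),\qquad u=\tfrac12(u_1+u_2),\qquad v=u_1-u_2 .
$$

We call $v$ the *mismatch*. The common phase drops out, and (1.1) becomes

$$
\begin{aligned}
\dot R&=2R\big(u+2R\cosh\rho-R^2\cosh2\rho+\operatorname{Re}(\kappa\cosh w)\big),\\
\dot w&=v+N(Re^{\rho})-N(Re^{-\rho})-k\sinh w,\\
\dot u&=\eta(a-R\cosh\rho),\qquad \dot v=-2\eta R\sinh\rho .
\end{aligned}\tag{2.1}
$$

Exchange of the cells is the symmetry $\mathcal E:(w,v)\mapsto(-w,-v)$. Shifting $w$ by $\pm i\pi$ only changes the sign of $\kappa$. We call the original coordinates the *inphase chart* and the shifted ones the *antiphase chart*, and label them $+$ and $-$.

In either chart put $W=(\rho,\phi)^T/v$. For bounded $R$ and $W$ and small $v$,

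$$
\begin{aligned}
\dot R&=2R\big(u\pm\kappa_1+2R-R^2+O(v^2)\big),&\quad \dot u&=\eta\big(a-R+O(v^2)\big),\\
\dot W&=J_\pm(R)W+e_1+O(\eta+v^2),&\quad \dot v/v&=-2\eta R\big(W_1+O(v^2)\big).
\end{aligned}\tag{2.2}
$$

The right-hand sides are analytic, $e_1,e_2$ are the standard basis vectors, and

$$
J_\pm=\begin{pmatrix}-\mu\mp k_1&\pm k_2\\ s\mp k_2&\mp k_1\end{pmatrix},\qquad \mu=4R(R-1),\qquad s=\sigma R(r_m^2-R).
$$

### 2.2. Stability of inphase and antiphase spiking

The inphase and antiphase branches of the fast system are $w=v=0$, $u=R^2-2R\mp\kappa_1$, $R>1$. Each ends in a fold at $R=1$. Define

$$
\Lambda=4b_1+b_2\sigma,\qquad R_0=(4b_1+b_2\sigma r_m^2)/\Lambda .
$$

As in [1], transverse stability is determined by

$$
\operatorname{tr}J_\pm=-\mu\mp2k_1,\qquad D_\pm:=\det J_\pm=\epsilon^2\pm(k_1\mu-k_2s)=\epsilon^2\pm\epsilon\Lambda R(R-R_0). \tag{2.3}
$$

For weak coupling, $R$ decreases from about $1+\sqrt2$ to $1$ during a burst. We assume

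$$
0<a<1,\qquad b_1>0,\qquad \Lambda>0,\qquad 1<R_0<1+\sqrt2 . \tag{H1}
$$

Thus the cells burst, the coupling is excitatory, and inphase spiking loses stability during the burst. By (H1) the number $\varpi^2:=b_2\sigma(r_m^2-1)=\Lambda(R_0-1)$ is positive. We take $\varpi>0$ and also assume

$$
\varpi^4\ne8 . \tag{H2}
$$

For small $\epsilon$, let $R_*=R_0+O(\epsilon)$ be the zero of $D_+$ just below $R_0$, and let $u_*=R_*^2-2R_*-\kappa_1$. This is the bifurcation point of the constrained model. Define the positive numbers

$$
\lambda=\frac{D_+'(R_*)}{2(R_*-1)(R_*-a)(\mu(R_*)+2k_1)},\qquad \nu=\frac{4k_1R_*(R_*-1)}{(R_*-a)D_+'(R_*)} . \tag{2.4}
$$

## 3. Synchrony changes without noise

By a *burst* we mean a maximal time interval on which $R>1/2$. Write $\ell=\log(1/\eta)$. Given $R_\Sigma\in(R_0,1+\sqrt2)$, $p>3/4$ and $H>|J_+(R_\Sigma)^{-1}e_1|$, put $u_\Sigma=R_\Sigma^2-2R_\Sigma-\kappa_1$. In the inphase chart define

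$$
S=\Big\{u=u_\Sigma,\quad |R-R_\Sigma|\le\tfrac12(R_\Sigma-1),\quad \eta^p\le|v|\le\eta^{3/4},\quad |w|\le H|v|\Big\}.
$$

Let $\Pi$ send a point of $S$ to its next downward crossing of $u=u_\Sigma$.

**Theorem 3.1.** *Fix $a,\sigma,r_m,b$ satisfying (H1) and (H2), and fix $R_\Sigma$. There is $\epsilon_0>0$ with the following property. Let $0<\epsilon<\epsilon_0$, suppose that $\nu$ is not an integer, and fix $p$ and $H$. Then, for all sufficiently small $\eta>0$, the map $\Pi$ takes $S$ continuously into its interior.*

*For a solution starting in $S$, number the bursts $n=0,1,2,\dots$. The following statements hold as $\eta\to0$, uniformly in $n$ and in the initial point.*

1. *At all times $u_1-u_2=O(\eta^{3/4})$. In burst $n$ we have $w=o(1)$ while $u\ge u_*$, and $|\phi|=\pi/2$ at exactly one time $t_n$. From time $t_n+O(\ell)$ until the burst ends, $w=i\pi\varsigma_n+O(\eta^{3/4})$ with $\varsigma_n\in\{1,-1\}$.*

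2. *There is a constant $M>0$, given in (4.7), such that for $n\ge1$*
$$
u_*-u(t_n)\sim\sqrt{\frac\nu\lambda\,\eta\,\ell},\qquad |u_1(t_n)-u_2(t_n)|\sim M\eta^{3/4}\ell^{-1/4}.
$$

3. *For all $n\geq 0$,*
$$
\varsigma_{n+1}=(-1)^{\lceil\nu\rceil}\varsigma_n .
$$

4. *If $\lceil\nu\rceil$ is odd, $S$ meets a periodic orbit of (2.1) with two bursts per period, in which the cells exchange roles after each burst. If $\lceil\nu\rceil$ is even, $S$ meets two periodic orbits with one burst per period, which are exchanged by $\mathcal E$.*

In particular $\bigcap_n\Pi^n(S)$ is an attracting set, and the solutions that enter the interior of $S$ form an open set. Cell 1 gains the half spike when $\varsigma_n=1$, and cell 2 gains it when $\varsigma_n=-1$. The substitution $z_2\mapsto-z_2$ gives the corresponding theorem for the inhibitory coupling $-\kappa$, with a change from antiphase to inphase.

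Both parities occur. By (2.3) and (2.4),

$$
\nu\to\nu_0=\frac{4b_1}{4b_1+b_2\sigma}\cdot\frac{R_0-1}{R_0-a}\qquad\text{as }\epsilon\to0 .
$$

If $r_m>1$, then $b_2\sigma>0$ and so $0<\nu_0<1$. Hence, under (H1) and (H2) and for weak enough coupling, *a turning point above the fold amplitude forces the cells to take turns*.

For the other case take $a=0.8$, $b=(1-i)/\sqrt2$, $4/3<\sigma<4$ and $r_m^2=(3\sigma-4)/(2\sigma)$. Then $R_0=3/2$, $\varpi<1$ and $\nu_0=20/(28-7\sigma)$. At $\sigma=2$ we have $\nu_0=10/7$, and one of the two identical cells gains half a spike in every burst. As $\sigma$ increases to 4, the parity of $\lceil\nu_0\rceil$ changes infinitely often.

The values $\kappa=0.001+0.2i$, $\sigma=3$, $r_m=1.35$, $a=0.8$ from [1] satisfy (H1) and (H2), with $\nu\approx0.005$. We do not estimate the thresholds for $\epsilon$ and $\eta$, so we do not claim that the theorem covers those simulations.

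## 4. Slow passage through the synchrony bifurcation

Unless stated otherwise, $\epsilon$ is small and fixed, constants $c,C>0$ may depend on it, and limits refer to $\eta\to0$.

### 4.1. Motion along a stable branch

We use Tikhonov's theorem [9] in the following form. Suppose that an equilibrium of the fast system is linearly stable along a compact piece of a reduced orbit, and that the fast variables start in a compact subset of its basin. Then the slow variables converge uniformly to the reduced orbit. The fast variables stay bounded and, after an initial layer, converge to the equilibrium. The convergence is uniform over compact sets of parameters.

**Lemma 4.1.** *Consider a compact piece of either branch on which $J_\pm$ is stable. Suppose that a solution starts at the upper value of $u$ on this piece, with $0<|v|=o(1)$, with $W$ bounded, and with $R$ in a compact subset of the basin of the branch. Then it follows the piece with $W$ bounded, and ends with $W=-J_\pm^{-1}e_1+o(1)$. The ratio of $v$ to its initial value stays between two positive constants.*

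*Proof.* Apply Tikhonov's theorem to (2.2), with fast variables $(R,W)$, slow variables $u$ and $\log(v/v(0))$, and $v(0)$ as a parameter. The limiting equation for $W$ is affine, so the basin places no restriction on $W$. ∎

### 4.2. An equation for the phase difference

For $\epsilon=\eta=0$, consider the set $|z_j|^2=1+\sqrt{1+u_j}$, with $\phi$ arbitrary and $(u,v)$ near $(R_0^2-2R_0,0)$. It is a normally attracting invariant manifold, and its tangential exponents vanish. By Fenichel's theorems [4] it persists, for small $\epsilon$ and $\eta$, as a locally invariant graph $\mathcal M$ over $(\phi,u,v)$. The graph is $C^{10}$ in variables and parameters, and a symmetric cutoff makes it invariant under $\mathcal E$. Each nearby solution is within $Ce^{-ct}$ of a solution on $\mathcal M$, for as long as $(u,v)$ stays in the neighbourhood.

Take $\tau=u_*-u$ as time. On $\mathcal M$,

$$
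\eta\phi'=f_1(\phi,v,\tau,\eta),\qquad v'=f_2(\phi,v,\tau,\eta), \tag{4.1}
$$

where the $f_i$ are odd in $(\phi,v)$ and $2\pi$-periodic in $\phi$. Let $m_{i1}(\tau)\phi+m_{i2}(\tau)v$ be the linear part of $f_i$ at $\eta=0$.

The number $(R-a)m_{11}$ is the small eigenvalue of $J_+$, and $R-R_*=-\tau/(2R_*-2)+O(\tau^2)$ on the inphase branch. Hence $m_{11}=\lambda\tau+O(\tau^2)$. For $\tau<0$, the fast equilibrium has $\phi=-m_{12}v/m_{11}$ and $\rho=k_1v/D_+$ to first order in $v$. Computing $v'/v$ there from (4.1) and from (2.1) gives

$$
m_{22}-\frac{m_{12}m_{21}}{m_{11}}=-\frac{2k_1R}{(R-a)D_+(R)}=\frac\nu\tau+O(1),\qquad\text{so}\qquad m_{12}(0)m_{21}(0)=-\lambda\nu . \tag{4.2}
$$

The next lemma shows that the pitchfork is subcritical and that the escaping orbits lead to antiphase spiking.

**Lemma 4.2.** *For small $\epsilon$, the function $f_1(\phi,0,0,0)$ is positive on $(0,\pi)$ and has negative derivative at $\pi$. Near $0$ it equals $g\phi^3+O(\phi^5)$ with $g>0$.*

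*Proof.* Here estimates refer to $\epsilon\to0$. Put $\eta=v=0$ and $u=u_*$, and let $F(\phi)=\dot\phi$ on $\mathcal M$. It differs from $f_1$ by a smooth positive factor. The functions $\rho$, $R-R_0$ and $F$ are $O(\epsilon)$ in $C^1$. Hence $\dot\rho$ and $\dot R$ are $O(\epsilon|F|)$, and (2.1) gives

$$
(\mu+k_1\cos\phi)\rho=k_2\sin\phi+O(\epsilon|F|+\epsilon^3),\qquad F=(s-k_2\cos\phi)\rho-k_1\sin\phi+O(\epsilon^3).
$$

Eliminating $\rho$,

$$
(\mu+k_1\cos\phi)F=\big[\epsilon^2(1-\cos\phi)-D_+(R)\big]\sin\phi+O(\epsilon|F|+\epsilon^3).
$$

The equation for $R$ gives $R-R_*=-\epsilon b_1(1-\cos\phi)/(4R_0-4)+O(\epsilon^2)$. Therefore

$$
F=\frac{\epsilon^2}{\mu(R_0)}\Big(1+\frac{b_1\Lambda R_0}{4(R_0-1)}\Big)(1-\cos\phi)\sin\phi+O(\epsilon^3).
$$

By smoothness in $(\phi,\epsilon)$, the remainder is $O(\epsilon^3)$ in $C^3$. It is odd and periodic, and its derivative at $0$ vanishes because $D_+(R_*)=0$. So it is bounded by $C\epsilon^3(1-\cos\phi)|\sin\phi|$, and the lemma follows. ∎

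### 4.3. Regeneration of the mismatch

Fix a small $\tau_0>0$. By Lemma 4.1, a solution from $S$ reaches $\tau=-\tau_0$ with $\phi/v=-m_{12}/m_{11}+o(1)$ and with $v=\tilde v$, where $c\eta^p\le|\tilde v|\le C\eta^{3/4}$. By then it is within $e^{-c/\eta}$ of a solution on $\mathcal M$. This error is negligible below, so we work with (4.1). Put

$$
L=\log\big(\eta^{3/4-\nu/2}/|\tilde v|\big),\qquad \tau_L=\sqrt{2\eta L/\lambda},
$$

and note that $c\ell\le L\le C\ell$.

**Proposition 4.3.** *Suppose that $\nu\notin\mathbb Z$. Then $\phi=o(1)$ for $\tau\le0$, after which $\phi$ moves to $\varsigma\pi$, where $\varsigma=(-1)^{\lfloor\nu\rfloor}\operatorname{sgn}(m_{12}(0)\tilde v)$. It crosses $\varsigma\pi/2$ once, and at that moment*

$$
\tau\sim\tau_L,\qquad v\sim(-1)^{\lceil\nu\rceil}\operatorname{sgn}(\tilde v)\,\frac{\pi|m_{21}(0)|\,\eta}{2\sqrt{g\lambda\tau_L}} . \tag{4.3}
$$

*After a further time $O(\ell)$ in $t$, (4.3) still holds and $W$ is bounded in the antiphase chart. Throughout, $v=O(\eta^{3/4})$.*

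*Proof. Step 1: the approach.* Let $\gamma=\min(\nu,1)/4$, and consider $-\tau_0\le\tau\le-T_0\sqrt\eta$ with $T_0$ large. Assume provisionally that $|\phi|+|v|\le\eta^{1/4+\gamma}$. By oddness, (4.1) is then a linear system with coefficients $m_{ij}+O(\eta^{1/2+2\gamma})$.

Write $\phi/v=-(m_{12}/m_{11})(1+\zeta)$. While $|\zeta|\le1$, the Riccati equation for $\phi/v$ reads

$$
\eta\zeta'=m_{11}\zeta+O\big(\eta^{1/2+2\gamma}+\eta/|\tau|\big).
$$

Since $m_{11}\le-c|\tau|$, variation of constants gives

$$
|\zeta|\le C(\eta^{2\gamma}+\eta/\tau^2)+o(1)e^{-c(\tau+\tau_0)/\eta}<1 .
$$

Insert this in the equation for $v'/v$ and use (4.2). For a constant $K_0>0$ we obtain

$$
v=K_0\tilde v\,|\tau|^\nu\exp\big(O(|\tau|+\eta/\tau^2)+o(1)\big). \tag{4.4}
$$

Thus $|\phi|+|v|\le C\eta^{3/4}|\tau|^{\nu-1}\le C\eta^{1/4+2\gamma}$, which justifies the provisional bound.

*Step 2: the crossing.* Put

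$$
\tau=\sqrt{\eta/\lambda}\;\theta,\qquad v=\hat vV,\qquad \phi=\frac{m_{12}(0)\hat v}{\sqrt{\eta\lambda}}\Phi,\qquad \hat v=K_0\tilde v(\eta/\lambda)^{\nu/2}.
$$

For bounded $\theta,\Phi,V$ we have $\phi^2+v^2=o(\sqrt\eta)$. So (4.1) converges on compact sets to

$$
\Phi_\theta=\theta\Phi+V,\qquad V_\theta=-\nu\Phi .
$$

By Step 1 the rescaled solutions are precompact, and every limit satisfies $V\sim|\theta|^\nu$ as $\theta\to-\infty$. The only such solution of $V_{\theta\theta}-\theta V_\theta+\nu V=0$ is $V=e^{\theta^2/4}U(-\nu-\frac12,-\theta)$, where $U$ is the parabolic cylinder function. By [8, §§12.2, 12.9],

$$
V\sim\frac{\sqrt{2\pi}}{\Gamma(-\nu)}\theta^{-\nu-1}e^{\theta^2/2},\qquad \Phi\sim\frac{\sqrt{2\pi}}{\Gamma(1-\nu)}\theta^{-\nu}e^{\theta^2/2}\qquad(\theta\to+\infty).
$$

Fix a large $T$. At $\theta=T$ the sign of $\phi$ is $\varsigma$, and by symmetry we may take $\varsigma=1$. At this point $\log(\eta^{1/4}/\phi)=L+O_T(1)$, and

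$$
|v|\le C_1\sqrt\eta\,\phi/T \tag{4.5}
$$

with $C_1$ independent of $T$.

*Step 3: the escape.* For $\tau,\phi>0$, Taylor's theorem gives

$$
\begin{aligned}
f_1&=\phi(\lambda\tau+g\phi^2)+O\big(\phi(\tau^2+\phi^4+\eta)+|v|\big),\\
f_2&=m_{21}(0)\phi+O\big(\phi(\tau+\phi^2+\eta)+|v|\big).
\end{aligned}
$$

While $\theta\ge T$, $\tau\le1/T$, $\phi\le1/T$ and (4.5) holds, it follows that $\phi$ increases and

$$
\frac{d\tau}{d\phi}=\frac{\eta\,(1+O(1/T))}{\phi(\lambda\tau+g\phi^2)},\qquad \frac{dv}{d\phi}=\frac{\eta\,m_{21}(0)(1+O(1/T))}{\lambda\tau+g\phi^2}. \tag{4.6}
$$

In particular $|dv/d\phi|\le2|m_{21}(0)|\sqrt{\eta/\lambda}/T$. So (4.5) persists if $C_1$ was chosen large enough.

Up to $\phi_1=\eta^{1/4}/L$, the term $g\phi^2$ is $o(\tau)$. Integrating the first equation in (4.6) gives $\tau=\tau_L(1+O(1/T))$ at $\phi_1$, where $v=O(\eta^{3/4}/L)$ by (4.5). The further increase of $\tau$ is at most

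$$
C\eta\int_{\phi_1}^\infty\frac{d\phi}{\phi(\tau_L+\phi^2)}=O\Big(\tau_L\frac{\log L}{L}\Big).
$$

Hence $\phi$ reaches $1/T$ with $\tau=\tau_L(1+O(1/T))$. Since $\phi_1^2=o(\tau_L)$, at that moment

$$
v=\big(1+O(1/T)\big)\,\eta\,m_{21}(0)\int_0^\infty\frac{d\phi}{\lambda\tau_L+g\phi^2}=\big(1+O(1/T)\big)\frac{\pi\eta\,m_{21}(0)}{2\sqrt{g\lambda\tau_L}} .
$$

By (4.2) this has the sign stated in (4.3). Its size is of order $\eta^{3/4}\ell^{-1/4}$, which is much larger than $\eta\ell$.

*Step 4: the jump.* By Lemma 4.2, $\phi$ increases from $1/T$ to any fixed neighbourhood of $\pi$ in bounded time $t$. Near $\pi$,

$$
\frac{d}{dt}|\phi-\pi|\le-c|\phi-\pi|+C|v| .
$$

After time $O(\ell)$ we therefore have $|\phi-\pi|\le C|v|$, and also $|\rho|\le C|v|$ by the symmetry of $\mathcal M$. Meanwhile $\tau$ and $v$ change by $O(\eta\ell)$, which is negligible. Letting $\eta\to0$ and then $T\to\infty$ proves (4.3). ∎

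If $|\tilde v|$ is itself of order $\eta^{3/4}\ell^{-1/4}$, then $L\sim\nu\ell/2$. In that case (4.3) gives the formulas in Theorem 3.1(2), with

$$
M=\frac{\pi|m_{21}(0)|}{2\sqrt g\,(\lambda\nu)^{1/4}} . \tag{4.7}
$$

## 5. The end of the burst

By (2.3), $D_->0$ for $1\le R\le R_0$. However, $\operatorname{tr}J_-=2k_1-\mu$ becomes positive when $R-1$ is of order $\epsilon$. The antiphase branch is thus unstable for a time of order $1/\eta$ before its fold. We show that this instability does not develop before the burst ends, but does develop afterwards.

In this section $O(\cdot)$, $c$ and $C$ are uniform in $\epsilon$, while $O_\epsilon(\cdot)$ need not be.

### 5.1. Passage through the fold

In the antiphase chart put

$$
R=1+\sqrt\epsilon X,\quad u=\kappa_1-1-\epsilon y,\quad Y=\Big(W_1,\frac{1-k_2W_2}{\sqrt\epsilon}\Big)^T,\quad h=\eta\epsilon^{-3/2},\quad q=\frac{2R}{R-a}.
$$

For bounded $X,Y,y$, and $v=O_\epsilon(\eta^{3/4})$, system (2.2) becomes

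$$
\begin{aligned}
hX_y&=-q\big(y+X^2+O_\epsilon(\eta^{3/2})\big),\\
h(R-a)Y_y&=\begin{pmatrix}-4X&1\\-\varpi^2&0\end{pmatrix}Y-b_1e_2+O(\sqrt\epsilon)+O_\epsilon(\eta),\\
v_y/v&=O_\epsilon(1).
\end{aligned}\tag{5.1}
$$

These equations also hold for complex values of the variables. By Proposition 4.3 and Lemma 4.1, our solution reaches $y=-1$ within $o(1)$ of the fast equilibrium. Let $\bar Y=(-b_1/\varpi^2,0)^T$.

**Lemma 5.1.** *There are $K,\beta,\delta>0$, independent of $\epsilon$, such that the following holds for small $\epsilon$ and then small $\eta$. The solution first reaches $X=-\delta$ at a real point $y_1$ with $|y_1|\le Kh^{2/3}$. It extends holomorphically to $\Delta(y_1)$, where*

$$
\Delta(d)=\big\{-\delta^2\le\operatorname{Re}y\le d,\quad|\operatorname{Im}y|\le\beta(Kh^{2/3}-\operatorname{Re}y)\big\}.
$$

*On this set $|X|\le3\delta$, $|Y-\bar Y|\le\frac12$ and $\log(v/v(-1))=O_\epsilon(1)$.*

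*Proof.* We choose $K>6$ large, and then $\beta,\delta,\epsilon,\eta$ small, in that order. The bound for $v$ follows from (5.1) wherever $X$ and $Y$ are bounded.

*The left edge.* Join $y=-1$ to each point of the left edge by a segment. These segments make angles $O(\delta^2)$ with the real axis. Along them the fast equilibrium has $X=\sqrt{-y}$, with $\operatorname{Re}X\ge\delta$.

Up to a positive factor and errors that vanish with $\epsilon$, the eigenvalues at this equilibrium are $-4X$ and the roots $\alpha$ of $\alpha+\varpi^2/\alpha=-4X$. The roots are bounded and bounded away from zero, and $(1+\varpi^2/|\alpha|^2)\operatorname{Re}\alpha=-4\operatorname{Re}X$. So all real parts are at most $-c\delta$, and they remain negative after a rotation by $O(\delta^2)$. Tikhonov's theorem, applied along each segment, continues the solution to the left edge. There $X=\sqrt{-y}+o(1)$ and $Y=\bar Y+O(\delta)$.

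Now suppose that, for some $d<Kh^{2/3}$, the solution is holomorphic on $\Delta(d)$ with $|X|\le4\delta$ and $|Y-\bar Y|\le1$, and that $X\ge-\delta$ at real points. We improve the first two bounds to those of the lemma, and show that $d\le6h^{2/3}$. The lemma then follows by increasing $d$ until $X(d)=-\delta$. At real points $X\le2\delta$, since $X_y<0$ when $X=2\delta$.

*The bound for $X$ away from the fold.* Where $\operatorname{Re}y\le-Kh^{2/3}$ we have $|\arg(-y)|\le2\beta$. Put $X=\sqrt{-y}\,(1+\zeta)$. Then

$$
h\zeta_y=-q\sqrt{-y}\,\big[\zeta(2+\zeta)+O(K^{-3/2})\big].
$$

Along horizontal lines, $|\zeta|$ decreases whenever $|\zeta|=1/4$. Hence $|\zeta|\le1/4$ and $|X|\le2\delta$. Also $X>0$ at real points of this region, so $y_1\ge-Kh^{2/3}$.

*The bound for $X$ near the fold.* In the rest of $\Delta(d)$ put $y=h^{2/3}\theta$ and $X=h^{1/3}\xi$. Then

$$
\xi_\theta=-q(\theta+\xi^2+o(1)),\qquad|\theta|\le2K,\qquad|\operatorname{Im}\theta|\le2\beta K .
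$$

For real $\theta\ge2$ we have $\xi_\theta\le-(1+\xi^2)$. Thus $d\le(2+\pi)h^{2/3}$.

Move vertically from a real point $\theta'$. If $|\xi(\theta')|\le20\sqrt K$, then $|\xi|\le40\sqrt K$ on the segment for small $\beta$, and $X=o(1)$ there. Otherwise use $\chi=1/\xi$, which satisfies $\chi_\theta=q(1+(\theta+o(1))\chi^2)$. For small $\beta$ we have $|\chi|\le1/(10\sqrt K)$ on the segment. Hence $|\chi_\theta-q_0|\le q_0/4$, where $q_0=2/(1-a)$. Since $\chi(\theta')$ is real,

$$
|\chi(\theta'+i\theta'')|\ge|\chi(\theta')+iq_0\theta''|-\tfrac14q_0|\theta''|\ge\tfrac34|\chi(\theta')| .
$$

Therefore $|X|\le\frac43\cdot2\delta<3\delta$.

*The bound for $Y$.* Diagonalize the matrix in (5.1) at $X=0$. The corresponding components $Z_\pm$ of $Y-\bar Y$ satisfy

$$
h(1-a)\,dZ_\pm/dy=\pm i\varpi Z_\pm+O(\delta).
$$

Each point of $\Delta(d)$ is reached from the left edge, within $\Delta(d)$, by a segment of slope $\beta$ and by one of slope $-\beta$. Integrate $Z_+$ along the first and $Z_-$ along the second. Since $\operatorname{Re}(\pm i\varpi(1\pm i\beta))=-\beta\varpi$, we obtain $|Y-\bar Y|\le C\delta/\beta\le\frac12$. ∎

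### 5.2. Departure from antiphase

Take any sequence of our solutions with $\eta\to0$, and put $t=0$ at $y_1$. By Lemma 5.1 and continuous dependence, a subsequence of $(R,W)$ converges on compact time intervals to a solution of

$$
\dot R=-2R(1-R)^2,\qquad\dot W=J_-(R)W+e_1,\qquad R(0)=1-\delta\sqrt\epsilon . \tag{5.2}
$$

A limit with bounded $W$ would leave open the possibility that the cells stay in antiphase while quiescent. Hypothesis (H2) excludes such limits.

**Lemma 5.2.** *For sufficiently small $\epsilon$, every such limit has $W$ unbounded as $t\to+\infty$.*

*Proof.* Suppose that bounded limits exist for a sequence $\epsilon\to0$. Put $x=1-R$ and $P=\epsilon W_1/x^2=Y_1/X^2$. We compute the limit of $P$ at $R=1/2$ in two ways.

*From the past.* Let $\vartheta=(y-y_1)/(h(1-a))$. By Lemma 5.1 and Montel's theorem, each limit $(X,Y)$ is holomorphic in the sector $|\operatorname{Im}\vartheta|<-\beta\operatorname{Re}\vartheta$, with bounds independent of $\epsilon$. Pass to a further limit as $\epsilon\to0$, and put $T=\vartheta-1/(2\delta)$. Then (5.1) gives

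$$
X=\frac1{2T},\qquad\frac{dY_1}{dT}=Y_2-\frac2TY_1,\qquad\frac{dY_2}{dT}=-\varpi^2Y_1-b_1 .
$$

One solution is

$$
Y_1=-\frac{b_1}{\varpi^2}-\frac{8b_1}{\varpi^4}X^2,\qquad Y_2=-\frac{4b_1}{\varpi^2}X . \tag{5.3}
$$

The homogeneous solutions have $Y_1=\frac d{dT}\big((c_+e^{i\varpi T}+c_-e^{-i\varpi T})/T\big)$. They are unbounded in the sector unless $c_\pm=0$. So the limit is (5.3). By continuous dependence, the convergence holds on all compact subsets of $T<0$.

Fix a large $A$ and put $Q=1-k_2W_2=\sqrt\epsilon\,Y_2$. At $x=A\sqrt\epsilon$, (5.3) gives $P=-8b_1/\varpi^4+O(A^{-2})+o(1)$ and $|Q|\le Cx$. In these variables (5.2) is

$$
\dot x=2Rx^2,\qquad\dot P=k_1P+\epsilon Q/x^2,\qquad\dot Q=-b_2(s+k_2)x^2P-k_1(1-Q).
$$

Consider $A\sqrt\epsilon\le x\le\frac12$, for as long as $|P|\le1+8b_1/\varpi^4$. Then $|dQ/dx|\le C+|Q|$, so $|Q|\le Cx$, and hence $|dP/dx|\le C\epsilon/x^3$. Thus $P$ changes by $O(A^{-2})$, and the bound on $P$ persists up to $x=\frac12$. Since $A$ is arbitrary,

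$$
P|_{R=1/2}\to-8b_1/\varpi^4 .
$$

*From the future.* Move the origin of time to $R=1/2$, so that $R(t)$ does not depend on $\epsilon$. The function $Z=\epsilon(W_1+iW_2)$ satisfies $\dot Z=kZ+\epsilon+(is-\mu)\operatorname{Re}Z$. Since $Z$ is bounded and $k_1>0$,

$$
Z(t)=-\frac1b-\int_t^\infty e^{k(t-t')}(is-\mu)\operatorname{Re}Z\,dt' .
$$

The functions $s$ and $\mu$ are integrable on $t\ge0$. By Gronwall's inequality and dominated convergence, $Z$ tends to the solution of this integral equation with $k=0$. Its real part solves $\frac d{dt}\operatorname{Re}Z=-\mu\operatorname{Re}Z$ and tends to $-b_1$ at infinity, so it equals $-b_1x^2$. Hence $P|_{R=1/2}\to-b_1$.

The two limits agree only if $\varpi^4=8$, contrary to (H2). ∎

## 6. The quiescent phase and the return map

Write $\|z\|^2=|z_1|^2+|z_2|^2$. At $y_1$ the mismatch is of order $\eta^{3/4}\ell^{-1/4}$.

**Lemma 6.1.** *There is a small $\delta_2>0$ such that, after the burst, $\|z\|$ becomes exponentially small and then returns to $\delta_2$. At the return, $u+\kappa_1=1-2\kappa_1+o(1)$ and $W$ is bounded in the inphase chart. From $y_1$ until the return, $v$ changes by $O(\eta\ell)$.*

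*Proof.* It suffices to show that every sequence of solutions with $\eta\to0$ has a subsequence with these properties. Take a subsequence as in Section 5.2.

Choose a small $\delta_1>0$ such that, in the antiphase chart,

$$
|\dot w-v-kw|\le\tfrac14k_1|w|\qquad\text{and}\qquad-3R\le\dot R\le-R
$$

whenever $R,|w|\le\delta_1$ and $u$ is near $\kappa_1-1$. By Lemma 5.2 there is a fixed time at which $R<\delta_1$ and $|w|>8|v|/k_1$. During a time $O(\ell)$, the variables $u$ and $v$ change by $O(\eta\ell)=o(|v|)$. So from that time on

$$
\tfrac12k_1|w|\le\frac d{dt}|w|\le2k_1|w|,
$$

until $|w|=\delta_1$ at a time $t'$ with $c\ell\le t'\le C\ell$. Then $\eta^C\le\|z(t')\|\le\eta^c$.

Next use $\psi=(z_1-z_2)/(z_1+z_2)$, which has $|\psi(t')|\le3/\delta_1$. From (1.1),

$$
\dot\psi=-k\psi+\tfrac12(1-\psi^2)\big(v+N(|z_1|^2)-N(|z_2|^2)\big),\qquad\big||z_1|^2-|z_2|^2\big|\le2\|z\|^2|\psi| .
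$$

Choose $\delta_2$ small in terms of $\delta_1$ and $k_1$. While $\|z\|\le\delta_2$ and $v$ stays within a factor 2 of $v(t')$, we obtain

$$
|\psi|\le Ce^{-k_1(t-t')/2}+C|v| . \tag{6.1}
$$

Moreover

$$
\frac d{dt}\log\|z\|=u+\kappa_1+O\big(|v|+|\psi|^2+\|z\|^2\big),\qquad\dot u=\eta\big(a-\tfrac12\|z\|^2\big). \tag{6.2}
$$

The quantity $u+\kappa_1$ increases from $-1+2\kappa_1+o(1)$. By (6.1), the error term in (6.2) is $O(\delta_2^2)$ apart from a term with bounded integral. So $\|z\|$ decays exponentially while $u+\kappa_1\le-\frac12$, is at most $e^{-c/\eta}$ while $|u+\kappa_1|\le\frac12$, and grows exponentially afterwards. It reaches $\delta_2$ at a time $t''$ of order $1/\eta$, and $\int_{t'}^{t''}\|z\|^2dt=O(1)$.

It follows that $v$ changes by $O(\eta)$ on $[t',t'']$, which justifies the assumption on $v$. It also follows that $u=u(t')+\eta a(t-t')+O(\eta)$. Integrating (6.2) gives $\eta\int_{t'}^{t''}(u+\kappa_1)\,dt\to0$, and hence $u(t'')+\kappa_1\to1-2\kappa_1$. Finally, $\psi=\tanh(w/2)$ in the inphase chart, so (6.1) bounds $W(t'')$. ∎

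*Proof of Theorem 3.1.* Take $\epsilon_0$ small enough for the preceding lemmas, and such that $R_\Sigma^2-2R_\Sigma<1-2\kappa_1$. Start in $S$ with mismatch $v_0$.

Lemma 4.1 and Proposition 4.3 carry the solution to the antiphase branch. There its mismatch has order $\eta^{3/4}\ell^{-1/4}$ and sign $(-1)^{\lceil\nu\rceil}\operatorname{sgn}v_0$. By Lemma 4.1, Lemma 5.1 and the convergence to (5.2), $W$ stays bounded in the antiphase chart until $R=1/2$. Lemmas 4.1, 5.1 and 6.1 preserve the sign and order of $v$ until the next onset.

At onset $u+\kappa_1>0$, so every $R>0$ lies in the basin of the inphase branch. Lemma 4.1 returns the solution to $u=u_\Sigma$, with $R=R_\Sigma+o(1)$, with $W=-J_+(R_\Sigma)^{-1}e_1+o(1)$, and with a mismatch $v_1$ satisfying

$$
c\,\eta^{3/4}\ell^{-1/4}\le|v_1|\le C\eta^{3/4}\ell^{-1/4},\qquad\operatorname{sgn}v_1=(-1)^{\lceil\nu\rceil}\operatorname{sgn}v_0 . \tag{6.3}
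$$

For small $\eta$ this point is interior to $S$. The crossing is transverse, so $\Pi$ is continuous.

All estimates are uniform on $S$, and so apply to every burst. This proves (1). Statement (2) follows from (6.3) and (4.3). Statement (3) follows from (6.3) and the formula for $\varsigma$ in Proposition 4.3.

In the coordinates $(R,v,W)$, the set $S\cap\{v>0\}$ is compact and convex. It is mapped into itself by $\Pi$ if $\lceil\nu\rceil$ is even, and by $\mathcal E\Pi$ if $\lceil\nu\rceil$ is odd. Brouwer's theorem gives a fixed point in each case. Since $\mathcal E$ commutes with $\Pi$, statement (4) follows. ∎

## 7. Conclusion

Under the hypotheses of Theorem 3.1, within-burst synchrony changes need no noise. The constrained model of [1] gives their limiting position $u_*$ correctly, while the variable it omits supplies the trigger. The delay has the same order, $(\eta|\log\eta|)^{1/2}$, as in a dynamic pitchfork with additive noise whose intensity is a sufficiently high power of $\eta$ [3]. Here, however, the directions of successive changes are rigidly related. The pair stores one bit, the sign of $u_1-u_2$, across each quiescent phase.

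We have not proved that the periodic orbits of Theorem 3.1(4) are unique or that they make up the whole attracting set. Nor have we treated integer $\nu$, where the leading term in Step 2 of Proposition 4.3 changes. The change from antiphase to inphase under excitatory coupling, also seen in [1], requires a different analysis, because the exponent corresponding to $\nu$ is negative and the mismatch grows on the approach. For three or more cells the mismatch is a vector, and it would be interesting to know which sequences of cluster states it can store.
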